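\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Frag}{\mathcal{F}}
\newcommand{\GA}{\mathcal{A}}

\begin{document}

\title{A Tractable Boolean Combination of Conjunctive Queries with No Small Symmetric Deterministic Decomposable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lifted inference on probabilistic databases uses inclusion--exclusion, and it is a long-standing question whether deterministic decomposable circuits (d-Ds) can replace it by negation. We show that they cannot in two restricted settings. First, we give a Boolean combination of four conjunctive queries whose probability takes linearly many arithmetic operations, but whose lineage over $2n$ elements needs \emph{symmetric} d-Ds of size $2^{\Omega(n)}$. A circuit is symmetric if it is invariant under renaming the elements; its depth, negations and determinism are unrestricted. The bound is part of an exact linear-versus-exponential dichotomy for symmetric d-Ds of Boolean combinations of $\mathcal H$-queries. Second, a variant of the query that counts matches modulo~$2$ has no fixed deterministic decomposable query plan, even with parity gates and arbitrary built-in predicates. Neither query is monotone. The original conjecture, about unions of conjunctive queries and arbitrary d-Ds, is not settled here.
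\end{abstract}

\section{Introduction}

The probability of a query on a tuple-independent database~\cite{book} can be computed in two ways. The \emph{extensional} method follows the syntax of the query, using independence and inclusion--exclusion. It runs in polynomial time on the unions of conjunctive queries (UCQs) called \emph{safe}, and all other UCQs are \#P-hard~\cite{ds}. The \emph{intensional} method compiles the lineage of the query into a Boolean circuit whose probability can be evaluated gate by gate. Deterministic decomposable circuits (d-Ds) are the most general target considered in this line of work. They can subtract an event from a larger one, but unlike an inclusion--exclusion sum they can never count a possible world twice.

Dalvi, Jha and Suciu~\cite{ds,js} conjectured that the extensional method is strictly stronger. This holds when determinism is limited to decisions on variables~\cite{blrs}, and for structured d-DNNFs~\cite{bs}. Both proofs use the $\mathcal H$-queries. Monet and Olteanu~\cite{mo} then built small d-Ds for many of these queries, by means of \emph{nice} Boolean functions, and asked whether d-Ds explain why safe queries are tractable. Monet~\cite{monet} extended the construction to every $\mathcal H$-query, monotone or not, in which the hard term of inclusion--exclusion cancels. The non-cancelling intersections conjecture~\cite{ams} was meant to extend it to all safe UCQs. Wilhelm~\cite{wilhelm} refuted that conjecture, which rules out one construction but gives no circuit lower bound.

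The recent lower bounds in knowledge compilation do not answer the question either. Those of~\cite{neg,mv} concern circuits without internal negation. The bound of van Bremen and Pote~\cite{vbp} does hold for d-Ds, but it comes from a bound on arithmetic circuits, and queries handled by lifted inference have small arithmetic circuits. A separation has to use the fact that every gate of a d-D computes an \emph{event}.

We prove two separations of this kind. The first concerns \emph{symmetric} circuits, which are mapped to themselves by the automorphisms of the database. Every compilation procedure that commutes with renaming domain elements produces such circuits. Let $D_n$ be the complete bipartite database on $n+n$ elements.

\begin{enumerate}
\item There is a Boolean combination $Q^*$ of four conjunctive queries, evaluated by a six-term inclusion--exclusion formula, whose symmetric d-Ds on $D_n$ have size $2^{\Omega(n)}$. Any polynomial-size d-D for it has at least $n^{(1/3-o(1))n}$ non-isomorphic renamings (Corollary~\ref{cor:main}).
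\item Every Boolean combination of $\mathcal H$-queries over separate vocabularies either has symmetric d-Ds of linear size on $D_n$ or needs size $2^{\Omega(n)}$. A finite criterion decides which (Theorem~\ref{thm:main}). All queries compiled in~\cite{mo,monet} fall on the linear side. Niceness is exactly the criterion for symmetric d-Ds in which no negation sees both unary relations (Theorem~\ref{thm:nice}).
\end{enumerate}

An order on the domain breaks symmetry, for example by letting a circuit branch on the first match of a conjunctive query. We do not claim that $Q^*$ is hard for such circuits. Our second separation allows an order, and restricts the circuit to be the grounding of a fixed plan.

\begin{enumerate}
\setcounter{enumi}{2}
\item Replace ``has a match'' in $Q^*$ by ``has an odd number of matches''. The same six-term formula computes the probability, and each term has a deterministic decomposable plan with parity gates. The query itself has no such plan, whatever built-in predicates are available (Theorem~\ref{thm:plans}).
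\end{enumerate}

Symmetric circuits have been studied by Anderson and Dawar~\cite{ad} and by Dawar and Wilsenach~\cite{dw}, and we follow them in analyzing stabilizers of gates. The Boolean function behind $Q^*$ is, up to sign, the expression in the Clauser--Horne inequality~\cite{ch}.

\paragraph*{Paper structure}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:queries} introduces the queries. Section~\ref{sec:frag} presents the finite criterion and shows that $Q^*$ fails it. Section~\ref{sec:sym} treats symmetric circuits and Section~\ref{sec:plans} treats plans.

\section{Preliminaries}
\label{sec:prelim}

A tuple-independent database is a finite set $D$ of tuples, each kept independently with a given probability. The \emph{lineage} $\Lin(Q,D)$ of a Boolean query $Q$ is the Boolean function, with one variable per tuple, that is true on the subsets of $D$ satisfying $Q$. We identify a valuation with the set of its true variables.

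\begin{definition}
A \emph{circuit} is a directed acyclic graph with an output gate. Its gates are variables, constants, $\lnot$-gates, and $\land$- and $\lor$-gates of arbitrary fan-in. Its size $|C|$ is the number of gates. A gate \emph{reads} the variables that have a path to it. It is \emph{decomposable} if no two of its inputs read a common variable, and \emph{deterministic} if no valuation makes two of its inputs true. A \emph{d-D} is a circuit whose $\land$-gates are decomposable and whose $\lor$-gates are deterministic.
\end{definition}

If $g$ implies $f$, then $f\land\lnot g=\lnot(\lnot f\lor g)$, and this disjunction is deterministic. We call this operation \emph{subset difference}.

Let $X$ and $Y$ be disjoint sets of size $n$. Our relation symbols are of three kinds: $R$-symbols, $S$-symbols and $T$-symbols. The database $D_n$ contains all tuples $R(x)$, $S(x,y)$ and $T(y)$ with $x\in X$ and $y\in Y$, for all symbols of the respective kinds. It has $\Theta(n^2)$ tuples, and $\Sym(X)\times\Sym(Y)$ acts on them.

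\begin{definition}
Let $C$ be a circuit on the tuples of $D_n$. A \emph{lift} of $\pi\in\Sym(X)\times\Sym(Y)$ is a permutation of the gates that preserves wires, gate types, constants and the output, and that sends each variable gate labeled $\tau$ to one labeled $\pi(\tau)$. The permutations that have a lift form a subgroup $G(C)$. Its index $\rho(C)$ is the number of non-isomorphic renamings of $C$. The circuit is \emph{symmetric} if $\rho(C)=1$.
\end{definition}

If $\alpha$ lifts $\pi$, then the gate $\alpha(g)$ reads the images of the tuples read by $g$, and its value on $\pi(I)$ is the value of $g$ on $I$.

\section{The $\mathcal H$-queries on Several Chains}
\label{sec:queries}

\begin{definition}
A \emph{chain} is a sequence of distinct symbols $R,S_1,\dots,S_k,T$ with $k\ge1$, standing for the atoms $R(x)$, $S_i(x,y)$ and $T(y)$. A \emph{link} $e$ is a pair of consecutive symbols, called its left and right \emph{ends}. The query $h_e$ is the conjunction of these two atoms under $\exists x\exists y$.

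Fix finitely many chains with no symbol in common, and let $L$ be their set of links. For a Boolean function $\phi$ on the variables $L$, the query $Q^\phi$ is obtained by substituting $h_e$ for each variable $e$.
\end{definition}

With one chain these are the $\mathcal H$-queries of~\cite{blrs,mo}. If $\phi$ is monotone then $Q^\phi$ is a UCQ.

\begin{example}
\label{ex:star}
Take two chains $R,S,T$ and $R',S',T'$, with links $a=(R,S)$, $a'=(S,T)$, $b=(R',S')$ and $b'=(S',T')$. Over the integers, put
\[
\phi^*=a+b-ab-ab'-a'b+a'b'.
\]
This function is Boolean, because its restrictions are
\begin{equation}
\label{eq:rows}
\begin{array}{c|cccc}
(a,a')&\ (0,0)\ &\ (1,1)\ &\ (0,1)\ &\ (1,0)\ \\ \hline
\phi^*& b&1-b&b'&1-b'
\end{array}
\end{equation}
Let $Q^*=Q^{\phi^*}$, and let $p_e$ be the probability of $h_e$. Different chains are independent, so on every tuple-independent database
\begin{equation}
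\label{eq:prob}
\Pr(Q^*)=p_a+p_b-p_ap_b-p_ap_{b'}-p_{a'}p_b+p_{a'}p_{b'}.
\end{equation}
Each $p_e$ takes linearly many arithmetic operations. For instance,
\[
p_a=1-\prod_x\Bigl(1-\Pr(R(x))\Bigl(1-\prod_y\bigl(1-\Pr(S(x,y))\bigr)\Bigr)\Bigr).
\]
\end{example}

\section{Fragmentable Boolean Functions}
\label{sec:frag}

For one chain, the following notions are those of~\cite{mo,monet}.

\begin{definition}
A set of links is \emph{broken} if it omits a link of every chain. A Boolean function on $L$ is \emph{degenerate} if it depends only on a broken set. It is \emph{nice} if it is a disjunction of mutually exclusive degenerate functions. It is \emph{fragmentable} if it can be obtained from degenerate functions by negations and disjunctions of mutually exclusive functions.
\end{definition}

There are finitely many Boolean functions on $L$, so fragmentability is decidable. The circuits of~\cite{mo,monet} are assembled from ordered decision diagrams and are not symmetric. We first check that they have symmetric counterparts.

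\begin{proposition}
\label{prop:upper}
If $\phi$ is fragmentable, then $\Lin(Q^\phi,D_n)$ has a symmetric d-D of constant depth with $O(n^2)$ gates and wires.
\end{proposition}

\begin{proof}
For a broken set $E$, let $N_E=\bigwedge_{e\in E}\lnot h_e$. Cut every chain at a link outside $E$. Then $N_E$ is a decomposable conjunction, with one factor for each resulting part that contains a link of $E$. The factor of a part containing an $R$-symbol is
\[
\bigwedge_{x\in X}\Bigl[\Bigl(R(x)\land\bigwedge_{y\in Y}\kappa_1(x,y)\Bigr)\lor\Bigl(\lnot R(x)\land\bigwedge_{y\in Y}\kappa_0(x,y)\Bigr)\Bigr].
\]
Here $\kappa_i$ is a fixed decision tree on the binary tuples of the part at $(x,y)$. It checks that no link of $E$ in the part has a match at $(x,y)$ when $R(x)=i$. Parts containing a $T$-symbol are handled by exchanging $x$ and $y$. This d-D for $N_E$ has the required symmetry, depth and size.

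For $\nu\subseteq E$, let $M_\nu$ say that $\nu=\{e\in E: h_e\text{ holds}\}$. Then $N_{E\setminus\nu}$ is the disjoint union of the $M_{\nu'}$ with $\nu'\subseteq\nu$. By induction on $|\nu|$, each $M_\nu$ is obtained from $N_{E\setminus\nu}$ by subset differences. A function of $E$ corresponds to a disjoint union of some $M_\nu$. Thus every fragmentable $\phi$ needs only a constant number of gates on top of the circuits $N_E$.\qed
\end{proof}

The lower bounds use a relative form of the definition. For a set $\sigma$ of symbols, let $L(\sigma)$ be the set of links with both ends in $\sigma$. Let $\Frag(\sigma)$ be the closure, under negation and disjunction of mutually exclusive functions, of the functions that depend only on a broken subset of $L(\sigma)$. We call the latter its \emph{generators}. The class $\Frag(\sigma)$ contains the constants, grows with $\sigma$, and consists of fragmentable functions. Note that $L(\sigma)$ is broken if $\sigma$ has no $R$-symbol or no $T$-symbol.

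\begin{lemma}
\label{lem:product}
Let $\sigma_1$ and $\sigma_2$ be disjoint. If $E_i\subseteq L(\sigma_i)$ is broken for $i=1,2$, then so is $E_1\cup E_2$. If $f_i\in\Frag(\sigma_i)$ for $i=1,2$, then $f_1\land f_2$ and $f_1\oplus f_2$ belong to $\Frag(\sigma_1\cup\sigma_2)$.
\end{lemma}

\begin{proof}
Consecutive links share a symbol. So if $E_1\cup E_2$ contained all links of a chain, one $E_i$ would contain them all. This proves the first claim, and with it the claim about $f_1\land f_2$ when both functions are generators.

Let $\sigma=\sigma_1\cup\sigma_2$. For $f\in\Frag(\sigma)$, the class $\{g: f\land g\in\Frag(\sigma)\}$ is closed under disjunction of mutually exclusive functions. It is also closed under negation, since $f\land\lnot g$ is the subset difference of $f$ and $f\land g$. Taking for $f$ a generator of $\Frag(\sigma_1)$ extends the claim to all $f_2$. Taking $f=f_2$ then extends it to all $f_1$. Finally, $f_1\oplus f_2=(f_1\land\lnot f_2)\lor(\lnot f_1\land f_2)$.\qed
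\end{proof}

For one chain, every Boolean function that is a linear combination of degenerate functions is fragmentable~\cite[Proposition~5.1]{monet}. This fails for two chains.

\begin{proposition}
\label{prop:rigid}
The function $\phi^*$ is not fragmentable.
\end{proposition}

\begin{proof}
Let $V$ be the real span of the nine products $uv$ with $u\in\{1,a,a'\}$ and $v\in\{1,b,b'\}$. It contains the degenerate functions. Negation is $f\mapsto1-f$, and a disjunction of mutually exclusive functions is a sum, so $V$ contains every fragmentable function.

Let $f\in V$ be Boolean with $f\le\phi^*$, and let $f_{ij}$ be its restriction to $(a,a')=(i,j)$. Each $f_{ij}$ is an affine function of $(b,b')$, so it is not the indicator of a single point. Each function in~\eqref{eq:rows} is true at exactly two points. Hence $f_{ij}$ equals $\varepsilon_{ij}$ times the corresponding function in~\eqref{eq:rows}, for some $\varepsilon_{ij}\in\{0,1\}$. Since $f$ is affine in $(a,a')$, we have $f_{00}+f_{11}=f_{01}+f_{10}$, that is,
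\[
\varepsilon_{00}\,b+\varepsilon_{11}(1-b)=\varepsilon_{01}\,b'+\varepsilon_{10}(1-b')
\]
for all $b,b'$. So the four coefficients are equal, and $f\in\{0,\phi^*\}$. The same argument applies to $\lnot\phi^*$, which is obtained from $\phi^*$ by complementing $b$ and $b'$.

Now take a shortest derivation of either $\phi^*$ or $\lnot\phi^*$. Neither function is degenerate. The last step is not a negation, by minimality. It is not a disjunction either, since one of the disjuncts would equal the result.\qed
\end{proof}

\section{Symmetric Circuits}
\label{sec:sym}

The gates of a circuit may compute functions that have nothing to do with the queries $h_e$. We show that, in a symmetric circuit of subexponential size, this freedom does not help. Put $t=2|L|$, so that $t\ge4$.

\begin{theorem}
\label{thm:main}
If $\phi$ is fragmentable, then $\Lin(Q^\phi,D_n)$ has symmetric d-Ds of size $O(n^2)$. Otherwise every d-D $C$ for $\Lin(Q^\phi,D_n)$ satisfies
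\[
|C|\ \ge\ \frac1{2t}\,2^{\,n/(11\,t\,\rho(C)^{3/n})}.
\]
In particular, its symmetric d-Ds have size $2^{\Omega(n)}$.
\end{theorem}

With Proposition~\ref{prop:rigid} and $t=8$, this gives the first separation.

\begin{corollary}
\label{cor:main}
Every symmetric d-D for $\Lin(Q^*,D_n)$ has at least $2^{n/88-4}$ gates. Every family of d-Ds $C_n$ of polynomial size for these lineages has $\rho(C_n)\ge n^{(1/3-o(1))n}$.
\end{corollary}

The first half of the theorem is Proposition~\ref{prop:upper}. For the second half, we evaluate the circuit on one test database for each valuation of $L$.

\subsection{Test Databases}

Let $Z=L\times\{0,1\}$. A valuation $\nu\subseteq L$ \emph{places} symbols at points of $Z$ as follows. For each link $e$, the left end of $e$ is placed at $(e,0)$. The right end is placed at $(e,0)$ if $e\in\nu$, and at $(e,1)$ otherwise.

Suppose that $n=tr$ with $r\ge3$. Partition $X$ and $Y$ into \emph{classes} $X_z$ and $Y_z$ of size $r$, indexed by $z\in Z$. For each symbol placed at $z$, the database $I_\nu$ contains all tuples of that symbol over $X_z$, $X_z\times Y_z$ or $Y_z$, according to its kind. It contains nothing else. Every permutation that preserves each class fixes $I_\nu$.

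The \emph{trace} of a Boolean function $f$ of the tuples is $\hat f(\nu)=f(I_\nu)$. We write $\GA=\Alt(X)\times\Alt(Y)$.

\begin{lemma}
\label{lem:test}
The trace of $\Lin(Q^\phi,D_n)$ is $\phi$. If $f$ is invariant under $\GA$ and depends only on tuples with symbols in $\sigma$, then $\hat f$ depends only on $L(\sigma)$.
\end{lemma}

\begin{proof}
The query $h_e$ holds in $I_\nu$ exactly when both ends of $e$ are placed at a common point, which happens exactly when $e\in\nu$. This is the first claim.

Let $\nu$ and $\nu'$ agree on $L(\sigma)$. A link $e$ on which they differ has at most one end in $\sigma$. Whenever its right end is in $\sigma$, exchange $X_{(e,0)}$ with $X_{(e,1)}$ and $Y_{(e,0)}$ with $Y_{(e,1)}$. The resulting permutation maps the $\sigma$-part of $I_\nu$ onto that of $I_{\nu'}$. By composing it with transpositions inside classes, we may take it in $\GA$. Hence $f(I_\nu)=f(I_{\nu'})$.\qed
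\end{proof}

\subsection{Two Lemmas on Permutation Groups}

For $K\le\Sym(X)$, join two points if some $3$-cycle of $K$ moves both. The connected components of this graph are the \emph{components} of $K$, and $K$ permutes them. A family of $3$-cycles with connected supports generates the alternating group on the union of these supports. Hence $K$ contains $\Alt(B)$ for every component $B$.

\begin{lemma}
\label{lem:gap}
Let $X$ be partitioned into $t$ classes of size $r\ge3$. A proper subgroup $K$ of $\Alt(X)$ that contains all $3$-cycles inside classes has index at least $2^r/t$.
\end{lemma}

\begin{proof}
The components of $K$ are unions of classes, and there are at least two of them. A smallest component $B$ satisfies $r\le|B|\le n/2$. It has at most $t$ images under $K$, and $\binom n{|B|}\ge2^r$ images under $\Alt(X)$. The ratio of these numbers is at most the index.\qed
\end{proof}

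The next proof adapts Bochert's classical argument~\cite[Section~3.3]{dm}.

\begin{lemma}
\label{lem:bochert}
A subgroup $K\le\Sym(X)$ of index at most $\rho$ has a component of size at least $n/(11\rho^{3/n})$.
\end{lemma}

\begin{proof}
Let $d$ be least with $d!>\rho$. Every set of $d$ points contains the support of a nontrivial element of $K$, because two of its permutations lie in the same coset.

We claim that every set $W$ of $2d$ points contains the support of a $3$-cycle of $K$. Choose a maximal $B\subseteq W$ that contains the support of no nontrivial element of $K$. Then $|B|<d$, so some nontrivial $\pi\in K$ is supported in $W\setminus B$. Let $x$ be moved by $\pi$. By maximality, some nontrivial $\pi'\in K$ is supported in $B\cup\{x\}$, and it must move $x$. The two supports meet only in $x$, so the commutator of $\pi$ and $\pi'$ is a $3$-cycle. This proves the claim.

A set of points from distinct components contains the support of no $3$-cycle of $K$. So the number $u$ of components is less than $2d$, and $\lfloor u/2\rfloor!\le\rho$. Since also $u\le n$,
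\[
u!\le2^u\,\lceil u/2\rceil!\,\lfloor u/2\rfloor!\le2^nn\rho^2\le4^n\rho^2 .
\]
If the largest component has size $m$, then $n!/\rho\le|K|\le u!\,m^n$. We conclude from $n!\ge(n/\mathrm e)^n$ and $4\mathrm e<11$.\qed
\end{proof}

\subsection{From Circuits to Fragmentable Functions}

\begin{proposition}
\label{prop:collapse}
Let $n=tr$ with $r\ge3$. Let $C$ be a d-D for $\Lin(Q^\phi,D_n)$ with $\GA\le G(C)$ and $|C|<2^r/t$. Then $\phi$ is fragmentable.
\end{proposition}

\begin{proof}
For a gate $g$, let $\Gamma_g$ be the group of pairs $(\pi,\alpha)$ such that $\pi\in\GA$ and $\alpha$ is a lift of $\pi$ that fixes $g$. This group permutes the inputs of $g$. Call $g$ \emph{invariant} if $\Gamma_g$ projects onto $\GA$. The output is invariant.

The group $\GA$ is transitive on the tuples of each symbol. So an invariant gate reads all tuples of some set $\sigma(g)$ of symbols, and no other tuple. We prove by induction that
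\[
\hat g\in\Frag(\sigma(g))\quad\text{for every invariant gate }g.
\]
By Lemma~\ref{lem:test}, this suffices. No variable gate is invariant, and constants are immediate. The input of an invariant $\lnot$-gate is invariant, which settles that case.

\emph{Disjunction.} Let $h$ be an input of $g$ that is true on some $I_\nu$. Let $K\le\GA$ be the projection of the stabilizer of $h$ in $\Gamma_g$. Its index in $\GA$ is at most the size of the orbit of $h$, hence at most $|C|$.

Let $\pi$ be a $3$-cycle inside a class, and choose $(\pi,\alpha)\in\Gamma_g$. Then $\alpha(h)$ is an input of $g$ that is true on $\pi(I_\nu)=I_\nu$. Determinism forces $\alpha(h)=h$, so $\pi\in K$. Lemma~\ref{lem:gap}, applied to $K\cap\Alt(X)$ and to $K\cap\Alt(Y)$, now gives $K=\GA$. Thus every input with a nonzero trace is invariant. By induction, $\hat g$ is a disjunction of mutually exclusive members of $\Frag(\sigma(g))$.

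\emph{Conjunction.} Split the inputs of $g$ into orbits under $\Gamma_g$. For an orbit $O$, let $f_O$ be the conjunction of its members. This function is invariant under $\GA$. Together, the members of $O$ read exactly the tuples of some set $\sigma(O)$ of symbols. By decomposability, the sets $\sigma(O)$ are pairwise disjoint. By Lemma~\ref{lem:product}, it remains to show that $\hat f_O\in\Frag(\sigma(O))$.

If $\sigma(O)$ has no $R$-symbol or no $T$-symbol, then $\hat f_O$ is a generator, by Lemma~\ref{lem:test}. Suppose instead that it contains such symbols $R$ and $T$. As $O$ is an orbit, each of its members reads an $R$-tuple and a $T$-tuple. Let $h\in O$ read $R(x)$ and $T(y)$, and let $h'\in O$ read $R(x')$. Choose $(\pi,\alpha)\in\Gamma_g$ such that $\pi$ sends $x$ to $x'$ and fixes $Y$ pointwise. The input $\alpha(h)$ reads both $R(x')$ and $T(y)$, so decomposability gives $h'=\alpha(h)=h$. Hence $O$ consists of a single invariant gate, and the induction hypothesis applies.\qed
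\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\phi$ be non-fragmentable. Put $\rho=\rho(C)$ and $r=\lfloor n/(11t\rho^{3/n})\rfloor$. It suffices to show that $|C|\ge2^r/t$, which is trivial for $r\le2$.

The groups $G(C)\cap\Sym(X)$ and $G(C)\cap\Sym(Y)$ have index at most $\rho$ in $\Sym(X)$ and $\Sym(Y)$. By Lemma~\ref{lem:bochert}, there are sets $X'\subseteq X$ and $Y'\subseteq Y$ of size $tr$ with $\Alt(X')\times\Alt(Y')\le G(C)$. Replace by the constant $0$ every variable whose tuple has an element outside $X'\cup Y'$. The result is a d-D of the same size for $\Lin(Q^\phi,D_{tr})$, and the elements of $\Alt(X')\times\Alt(Y')$ still have lifts. Proposition~\ref{prop:collapse} gives the bound.\qed
\end{proof}

\subsection{Nice Boolean Functions}

In this subsection there is one chain. Call a $\lnot$-gate \emph{two-sided} if it reads both an $R$-tuple and a $T$-tuple. Niceness was introduced in~\cite{mo} as a sufficient condition for compilation. In the following sense it is also necessary.

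\begin{theorem}
\label{thm:nice}
Consider symmetric d-Ds for $\Lin(Q^\phi,D_n)$ without two-sided negations. If $\phi$ is nice, there are such circuits of size $O(n^2)$. Otherwise they have size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
A function that ignores a link $e$ is a disjunction of mutually exclusive products $f_1\land f_2$, where $f_1$ depends on the links before $e$ and $f_2$ on the links after $e$. Apply the construction of Proposition~\ref{prop:upper} to $f_1$ and $f_2$ separately, always cutting at $e$. The two circuits read disjoint parts of the chain, so their conjunction is decomposable and no negation is two-sided. Taking disjunctions gives the upper bound.

For the lower bound, restrict to $D_{tr}$ with $r=\lfloor n/t\rfloor\ge3$, and suppose that $|C|<2^r/t$. We repeat the induction of Proposition~\ref{prop:collapse} to show that every invariant gate has a nice trace. The trace of an invariant $\lnot$-gate is degenerate, by Lemma~\ref{lem:test}. The case of a disjunction is unchanged. For a conjunction, suppose first that some $\sigma(O)$ is the whole chain. Then $O$ is a single invariant gate and all other inputs compute constants, so induction applies. Otherwise every $L(\sigma(O))$ is broken. Their union is broken by Lemma~\ref{lem:product}, so the trace is degenerate.\qed
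\end{proof}

The computations in~\cite{mo} found monotone functions that are not nice but whose negation is nice, and the authors asked whether the negation at the top is needed. For symmetric circuits, Theorem~\ref{thm:nice} shows that these safe UCQs have linear size with one two-sided negation, and size $2^{\Omega(n)}$ with none.

\section{Plans with Built-in Predicates}
\label{sec:plans}

We now drop symmetry and consider circuits that come from a fixed expression. Our plans extend the lifted deterministic plans discussed in~\cite{wilhelm} with disjoint projections, parity, and arbitrary selection predicates.

\begin{definition}
A \emph{plan} is a closed expression built from relational atoms, the constants $0$ and $1$, the connectives $\lnot,\land,\lor,\oplus$, and the quantifiers
\[
\bigwedge_{x:\,\theta},\qquad\bigvee_{x:\,\theta},\qquad\bigoplus_{x:\,\theta}.
\]
Each \emph{guard} $\theta$ is an arbitrary relation on $\mathbb N$, applied to $x$ and the variables quantified above it. The \emph{grounding} over a finite set $\Delta\subseteq\mathbb N$ replaces each quantifier by a gate with one input for each value in $\Delta$ that satisfies the guard.

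A plan is an \emph{intensional plan for} $Q$ if, for every $\Delta$, its grounding computes the lineage of $Q$ on the database of all tuples over $\Delta$, its $\lor$-gates are deterministic, and its $\land$- and $\oplus$-gates are decomposable.
\end{definition}

Independent unions and projections can be written with $\lnot$ and $\land$. Guards may use order, arithmetic or hash functions.

Let $Q^\phi_\oplus$ be obtained from $\phi$ by substituting for each link $e$ the statement that an odd number of pairs $(x,y)$ match $h_e$. For the link $a$ of Example~\ref{ex:star}, this statement has the intensional plan $\bigoplus_x(R(x)\land\bigoplus_yS(x,y))$, and the other three links are similar. A decomposable parity of events with probabilities $p_i$ has probability $\frac12(1-\prod_i(1-2p_i))$. So formula~\eqref{eq:prob} also evaluates $Q^{\phi^*}_\oplus$ with linearly many operations, and each of its six terms has an intensional plan.

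\begin{theorem}
\label{thm:plans}
If $Q^\phi_\oplus$ has an intensional plan, then $\phi$ is fragmentable. In particular, $Q^{\phi^*}_\oplus$ has no intensional plan.
\end{theorem}

Fix an intensional plan with at most $q\ge1$ nested quantifiers. By Ramsey's theorem, there is an infinite subset of $\mathbb N$ on which each guard depends only on the order type of its arguments. This step is standard in collapse results for query languages~\cite[Chapter~13]{libkin}. We take for $\Delta$ an initial segment of this subset, and view its elements as the positions of a word. The \emph{parameters} of a gate are the values of the variables quantified above it.

\subsection{Test Words}

A letter is a set of labels $(e,P,\mathrm{row})$ and $(e,P,\mathrm{col})$, where $P$ is an end of the link $e$. We write $\square$ for the empty set. A word encodes a database as follows. A row label of an $R$-symbol, or a column label of a $T$-symbol, gives a unary tuple at its position. For a binary symbol $P$, a position labeled $(e,P,\mathrm{row})$ forms a $P$-tuple with the next position labeled $(e,P,\mathrm{col})$.

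The value of each subplan is definable in monadic second-order logic on these words. So is the value of each quantifier with its range restricted to an interval, whose endpoints are two further parameters. By the composition property of this logic~\cite[Chapter~7]{libkin}, there is a morphism from words to a finite monoid, called the \emph{type}, with the following property.
\begin{quote}
$(*)$ Each of these values is determined by the order of the parameters, the letters at their positions, and the types of the factors into which they cut the word.
\end{quote}
Choose $\ell>q$ such that the type of $\square^\ell$ is idempotent.

For $\nu\subseteq L$, the \emph{block} $\beta_\nu$ consists of a \emph{row half} followed by a \emph{column half}. Each half has one \emph{marked} position for every $z\in Z$, with $(e,1)$ coming just after $(e,0)$. Successive marked positions are at distance $2\ell$, and each half begins and ends with $2\ell$ unmarked positions. If $\nu$ places an end $P$ of $e$ at $z=(e,i)$, as in Section~\ref{sec:sym}, then position $z$ receives $(e,P,\mathrm{row})$ in the row half and $(e,P,\mathrm{col})$ in the column half. There are no other labels. Thus $\beta_\nu$ contributes one match of $h_e$ if $e\in\nu$, and none otherwise.

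Let $M$ be the finite semigroup generated by the types of the blocks, and let $\varepsilon$ be an idempotent of its minimal ideal. It is a standard fact that $\varepsilon M\varepsilon$ is then a group with identity $\varepsilon$~\cite{pin}. Let $\omega$ be the order of this group, and let $u$ be a concatenation of blocks of type $\varepsilon$. Define
\[
c_\nu=u\,\beta_\nu\,u,\qquad U=\prod_{\mu\subseteq L}c_\mu^{\,\omega},\qquad w_\nu=U^{q+2}\,c_\nu\,U^{q+2},
\]
with the product taken in a fixed order. We call the words $c_\mu$ \emph{segments}. Their types lie in the group, and $U$ has type $\varepsilon$.

The words $w_\nu$ have the same length and differ only in the central block $\beta_\nu$. The \emph{trace} $\hat g$ of a gate now maps $\nu$ to the value of $g$ on $w_\nu$. Outside the central block, each $h_e$ has an even number of matches. So the trace of the output is $\phi$.

Let $W_j$ be the interval occupied by the central factor $U^jc_\nu U^j$. A gate is \emph{$j$-free} if it has no parameter in $W_j$. A \emph{central tuple} is a tuple $R(x)$, $S(x,y)$ or $T(y)$, where $x$ is marked in the row half of the central block and $y$ is marked in its column half. Let $\sigma(g)$ be the set of symbols of which $g$ reads some central tuple. For a quantifier gate $g$, let $g_v$ be its input for the value $v$.

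\subsection{From Plans to Fragmentable Functions}

\begin{lemma}
\label{lem:det}
Let $g$ be a $j$-free $\bigvee$-gate with $j\ge3$. If $v\in W_{j-1}$, then $\hat g_v=0$.
\end{lemma}

\begin{proof}
Fix $\nu$, and write $U^jc_\nu U^j=p\,c_\mu\,p'$, where $c_\mu$ is the segment containing $v$. Both $p$ and $p'$ are nonempty concatenations of segments.

There is a second occurrence of the segment $c_\mu$ inside $W_{j-1}$ whose prefix has the same type as $p$. If $v$ lies in a copy of $U$, take the corresponding occurrence in another copy on the same side of the center; there are $j-1\ge2$ such copies in $W_{j-1}$. If $v$ lies in the central segment, then $p$ has type $\varepsilon$. In that case take the first segment of $c_\nu^{\,\omega}$ in a copy of $U$ on the left.

The two suffixes then also have the same type, by cancellation in the group. Let $v'$ be the position corresponding to $v$ in the second occurrence. It satisfies the guard whenever $v$ does, since $W_j$ contains no parameter. By $(*)$, the inputs $g_v$ and $g_{v'}$ have the same value on $w_\nu$. By determinism, this value is $0$.\qed
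\end{proof}

\begin{lemma}
\label{lem:dec}
Let $g$ be $j$-free, and let $P\in\sigma(g)$. Then $g$ reads every central $P$-tuple. If moreover $g$ is a $\bigwedge$- or $\bigoplus$-gate, then one of the following holds:
\begin{enumerate}
\item a single input $g_v$ with $v\notin W_j$ reads all central $P$-tuples;
\item each central $P$-tuple is read by $g_x$, where $x$ is its coordinate in the row half;
\item each central $P$-tuple is read by $g_y$, where $y$ is its coordinate in the column half.
\end{enumerate}
\end{lemma}

\begin{proof}
A path from $g$ down to a central $P$-tuple $\tau$ assigns values to at most $q$ further variables. These values include the coordinates of $\tau$. Guards depend only on order types. So any relocation of these values that preserves their order, together with that of the parameters, gives another path.

The coordinates of a central tuple cut the central block into intervals of more than $q$ positions each. By relocating values inside this block, we can therefore turn $\tau$ into any other central $P$-tuple. This proves the first claim.

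Now let $g$ be a $\bigwedge$- or $\bigoplus$-gate, and let the path start with $g_v$. If $v\notin W_j$, these relocations leave $v$ fixed, which gives case~1. If $v$ is a coordinate of $\tau$, they give case~2 or case~3. Otherwise $v$ lies in one of the intervals into which the coordinates of $\tau$ cut $W_j$. Pack the values lying in that interval against its left end, and then against its right end. The interval has more than $q$ positions, so $v$ lands in two different places. Two inputs of $g$ then read $\tau$, which contradicts decomposability.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plans}]
We show by induction on subplans that $\hat g\in\Frag(\sigma(g))$ whenever $g$ has $i$ quantifiers above it and is $j$-free for $j=q+2-i$. Applied to the output, this proves the theorem.

A constant, or a $j$-free atom, has a constant trace. Negation and binary $\lor$ are immediate. For binary $\land$ and $\oplus$, the sets $\sigma$ of the two inputs are disjoint by Lemma~\ref{lem:dec}, so Lemma~\ref{lem:product} applies. A quantifier gate has $i\le q-1$, hence $j\ge3$. For a $\bigvee$-gate, Lemma~\ref{lem:det} shows that every input with a nonzero trace is $(j-1)$-free, so induction applies.

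Let $g$ be a $\bigwedge$- or $\bigoplus$-gate. Let $\sigma_{\mathrm{row}}$ and $\sigma_{\mathrm{col}}$ be the sets of symbols in cases~2 and~3 of Lemma~\ref{lem:dec}. By decomposability, these two sets and the sets $\sigma(g_v)$ with $v\notin W_j$ are pairwise disjoint. The inputs with $v\notin W_j$ are covered by induction. The inputs with $v$ in $W_j$ but outside the central block read no central tuple, so their traces are constant.

Let $f$ be the conjunction or parity, according to the kind of $g$, of the inputs $g_v$ with $v$ in the central row half. It reads no central tuple with a symbol outside $\sigma_{\mathrm{row}}$. We may therefore erase the labels of all such symbols from the central block without changing its value.

Suppose that $\nu$ and $\nu'$ agree on $L(\sigma_{\mathrm{row}})$. After this erasure, $\beta_{\nu'}$ is obtained from $\beta_\nu$ by moving some letters a distance $2\ell$ across blanks. Each move lengthens one run of blanks by $2\ell$ and shortens another by $2\ell$. These runs keep length at least $\ell$, even without the endpoints of the halves. As $\square^\ell$ has idempotent type, $(*)$ gives $\hat f(\nu)=\hat f(\nu')$.

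The set $\sigma_{\mathrm{row}}$ has no $T$-symbol, so $\hat f$ is a generator of $\Frag(\sigma_{\mathrm{row}})$. In the same way, $\sigma_{\mathrm{col}}$ has no $R$-symbol, and the column half contributes a generator of $\Frag(\sigma_{\mathrm{col}})$. Lemma~\ref{lem:product} now gives $\hat g\in\Frag(\sigma(g))$.\qed
\end{proof}

\section{Conclusion}

A single identity with six terms cannot be simulated by negation, disjointness and independence in symmetric circuits of subexponential size. For the parity version of the query, it cannot be simulated by a fixed plan with built-in predicates either. Both results fall short of the conjecture for UCQs and unrestricted d-Ds. They suggest the following questions.
\begin{itemize}
\item Is some \emph{monotone} linear combination of degenerate functions Boolean but not fragmentable? By Theorem~\ref{thm:main}, this would give a safe UCQ with no small symmetric d-Ds.
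\item Does $Q^{\phi^*}_\oplus$ have unrestricted d-Ds of polynomial size?
\item Is every safe monotone function on one chain nice or the negation of a nice function, as conjectured in~\cite{mo}? By Theorem~\ref{thm:nice}, this asks whether small symmetric d-Ds for these queries ever need a two-sided negation other than at the output.
\end{itemize}

\end{document}
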